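\documentclass[aps,pre,preprint,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bm}{\mathbf{m}}

\begin{document}

\title{The Least Reliable Voting Hierarchy:\\ A Short Proof and a Logarithmic Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $N=m^n$ independent voters, each correct with probability $\epsilon>1/2$, decide through $n$ tiers of majority votes, with one odd group size per tier. B\"ottcher and Kernell stated that reliability is asymptotically lowest when all group sizes equal $m$. Their argument expands the slope of the reliability function at $\epsilon=1/2$ using hypergeometric functions. We replace it by a few lines of convexity, which show that equal sizes uniquely minimize this slope for every odd $m\geq3$ and every $n\geq2$. They therefore minimize reliability for $\epsilon$ close enough to $1/2$. A second short argument shows that, for every fixed $\epsilon\in(1/2,1)$ and fixed $n$, the least reliable system has group sizes $N^{1/n+o(1)}$ and the same error exponent as the system with equal sizes. The $o(1)$ cannot be removed. For fixed $\epsilon$, two tiers, and $N$ a growing power of $9$, the worst group size has order $\sqrt{N\log N}$, so the original statement is false if read literally.
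\end{abstract}
\maketitle

\section*{Introduction}

Condorcet's jury theorem~\cite{condorcet} says that a majority of many independent voters is almost surely right if each is right with the same probability $\epsilon>1/2$. Some of this reliability is lost when the voters first decide in groups and the groups then vote. It is natural to ask which division of the electorate loses the most.

Boland~\cite{boland} and Boland, Proschan, and Tong~\cite{bpt} compared two-tier systems with direct voting. Berg~\cite{berg} studied such systems through the slope of the reliability function at $\epsilon=1/2$, or Banzhaf number. Kao and Couzin~\cite{kao} observed numerically that $N$ voters do worst in about $\sqrt N$ groups of $\sqrt N$. The main result of B\"ottcher and Kernell~\cite[Theorem~2 and Appendix~B]{bk} states this square-root law asymptotically for $\epsilon\in(1/2,1)$ and extends it to $n$ tiers, where the worst group size is $N^{1/n}$.

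Their argument, the only one we know of, has two steps. The first writes the slope as a product of hypergeometric expressions, approximates these by Stirling's formula and a tabulated identity, and finds the stationary point of the approximation. The second appeals to concavity to pass from the slope to all $\epsilon\in(1/2,1)$. The second step is not valid: concave functions with the same endpoints may cross, and we show that reliability functions do cross.

In this paper, we first prove the slope statement exactly, for all $N=m^n$ with $m$ odd, using only the ratio of consecutive Banzhaf numbers and a supporting line. Next, we prove the law for every fixed $\epsilon\in(1/2,1)$ in the form $N^{1/n+o(1)}$, with explicit logarithmic bounds. Finally, we show that for fixed $\epsilon$ the worst group sizes need not be asymptotically equal. Thus we do not prove the literal reading of the statement in~\cite{bk}, because it is false.

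Several ingredients are borrowed. The factorization of the slope over tiers is used in~\cite{bk}. The identity~\eqref{eq:series} is classical and goes back to Condorcet. The same polynomials occur in iterations for the matrix sign function, where the upper bound in~\eqref{eq:step} is known from the work of Kenney and Laub~\cite{kl}. Tier-by-tier error bounds for majority trees of constant degree appear in~\cite{km,zhang}. We prove what we need of these facts.

\section*{A model of hierarchical voting}

An $n$-tier \emph{system} is a vector $\bk=(k_1,\dots,k_n)$ of odd positive integers, with $N=k_1\cdots k_n$ voters. The voters decide by majority in groups of $k_1$, these decisions are aggregated in groups of $k_2$, and so on. Votes are independent and correct with probability $\epsilon$. Let $g_k(p)$ be the probability that a majority of $k$ votes is correct when each is correct with probability $p$. The \emph{reliability} of the system is $p_{\bk}(\epsilon)=p_n$, where
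\begin{equation}
p_0=\epsilon,\qquad p_i=g_{k_i}(p_{i-1}).
\end{equation}
Direct voting has reliability $p_{\rm d}(\epsilon)=g_N(\epsilon)$. The fewest votes that can carry the system is
\begin{equation}
A(\bk)=\prod_{i=1}^n\frac{k_i+1}{2}=\frac{N}{2^n}\prod_{i=1}^n\Bigl(1+\frac1{k_i}\Bigr).
\label{eq:A}
\end{equation}

We need one formula for $g_k$. Put $k=2a-1$, $q=1-p$, and $r=4pq=1-(p-q)^2$. Let $c_j=4^{-j}\binom{2j}{j}$, so that $\sum_{j\ge0}c_jr^j=(1-r)^{-1/2}$ for $r<1$. Adding two voters to a group of $k$ changes its decision only if the margin was one vote and both newcomers oppose it. Hence
\[
g_{k+2}(p)-g_k(p)=\binom ka\bigl(p^{a+1}q^a-p^aq^{a+1}\bigr)=\tfrac12(p-q)\,c_ar^a .
\]
Summing from $g_1(p)=p$ gives
\begin{equation}
2g_k(p)-1=(p-q)\sum_{j=0}^{a-1}c_jr^j .
\label{eq:series}
\end{equation}

The following comparison is known~\cite{bpt,bk}. It shows that, for $\epsilon>1/2$, the least reliable system is also the one farthest from direct voting.

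\begin{theorem}\label{thm:direct}
If at least two of the $k_i$ exceed $1$, then $p_{\rm d}(\epsilon)-p_{\bk}(\epsilon)$ is positive on $(1/2,1)$, negative on $(0,1/2)$, and zero at $0$, $1/2$, and $1$.
\end{theorem}

Appendix~\ref{app:direct} recalls the standard proof. The proofs of the other theorems do not depend on it.

\section*{Group sizes with the lowest reliability}

We compare all $n$-tier systems with the same number of voters. For $N=m^n$, we call $\bm=(m,\dots,m)$ the \emph{balanced} system.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $m\ge3$ be odd, and let $N=m^n$.
\begin{enumerate}
\item[(i)] The balanced system is the unique minimizer of the slope $p_{\bk}'(1/2)$. It is the unique least reliable system for all $\epsilon>1/2$ sufficiently close to $1/2$, depending on $m$ and $n$.
\item[(ii)] For every $\epsilon\in(1/2,1)$ there is a constant $C=C(\epsilon,n)$ such that every least reliable system $\bk$ satisfies
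\begin{equation}
\frac{m}{C\log m}\le k_i\le m\,(C\log m)^{n-1}\qquad(1\le i\le n).
\label{eq:location}
\end{equation}
As $m\to\infty$ with $\epsilon$ and $n$ fixed, we thus have $k_i=N^{1/n+o(1)}$, and moreover
\begin{equation}
\log\bigl(1-p_{\bm}(\epsilon)\bigr)\sim\log\bigl(1-p_{\bk}(\epsilon)\bigr)\sim 2^{-n}N\log\bigl(4\epsilon(1-\epsilon)\bigr).
\label{eq:exponent}
\end{equation}
\item[(iii)] The balanced system is the unique least reliable system for all $\epsilon<1$ sufficiently close to $1$, depending on $m$ and $n$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:slope}. It is the exact form of what the calculation in~\cite{bk} gives asymptotically, and it includes the small electorates that were checked there numerically. Parts (ii) and (iii), proved in Appendix~\ref{app:fixed}, take the place of the concavity step. Since $p_{\bk}(1-\epsilon)=1-p_{\bk}(\epsilon)$, the corresponding statements for $\epsilon<1/2$ concern the most reliable system.

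The same proofs apply when $N$ is not a perfect power. With two tiers and any odd $N$, the slope is smallest at the factor pair closest to $\sqrt N$. For fixed $\epsilon$ and $n$, the least reliable sizes are $N^{1/n+o(1)}$ along any sequence of electorates that admit systems with such sizes.

One might hope that the balanced system is least reliable for all $\epsilon\in(1/2,1)$, or at least that $k_i/m\to1$ in part (ii). Both statements fail.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For $N=2025$ and $\epsilon=0.9$, the system $(75,27)$ is strictly less reliable than $(45,45)$.
\item[(ii)] Fix $n\ge2$ and $\epsilon\in(1/2,1)$, and let $N=m^n$ with $m\to\infty$ through powers of $3$. Every least reliable system satisfies
\[
k_1\asymp m(\log m)^{1-1/n},\qquad k_i\asymp m(\log m)^{-1/n}\quad(2\le i\le n),
\]
where $\asymp$ denotes equality up to positive factors bounded in terms of $\epsilon$ and $n$.
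\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The bottom tier is special because its error probability carries a prefactor of order $k_1^{-1/2}$, which the higher tiers raise to a large power. Fewer and larger bottom groups weaken this effect.

\section*{Discussion and conclusion}

Near $\epsilon=1/2$, systems are ranked by their Banzhaf numbers. Near $\epsilon=1$, they are ranked by the fewest votes needed to win. The logarithm of either quantity is a sum of convex functions of the $\log k_i$, so both single out the balanced system. At a fixed competence in between, the square-root law holds up to logarithmic factors, and such factors do occur.

Our results assume independent voters of equal competence, and the constants in Theorem~\ref{thm:main}(ii) depend on $\epsilon$. We have not determined how the least reliable system changes when $\epsilon\to1/2$ and $N\to\infty$ together.

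\begin{thebibliography}{99}
\bibitem{condorcet} Marquis de Condorcet, \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix} (Paris, 1785).
\bibitem{boland} P. J. Boland, Majority systems and the Condorcet jury theorem, \emph{The Statistician} \textbf{38}, 181--189 (1989).
\bibitem{bpt} P. J. Boland, F. Proschan, and Y. L. Tong, Modelling dependence in simple and indirect majority systems, \emph{J. Appl. Probab.} \textbf{26}, 81--88 (1989).
\bibitem{berg} S. Berg, Indirect voting systems: Banzhaf numbers, majority functions and collective competence, \emph{Eur. J. Polit. Econ.} \textbf{13}, 557--573 (1997).
\bibitem{kao} A. B. Kao and I. D. Couzin, Modular structure within groups causes information loss but can improve decision accuracy, \emph{Phil. Trans. R. Soc. B} \textbf{374}, 20180378 (2019).
\bibitem{bk} L. B\"ottcher and G. Kernell, Tradeoffs in hierarchical voting systems, arXiv:2110.02298 (version of October 2021).
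\bibitem{kl} C. Kenney and A. J. Laub, Rational iterative methods for the matrix sign function, \emph{SIAM J. Matrix Anal. Appl.} \textbf{12}, 273--291 (1991).
\bibitem{km} Y. Kanoria and A. Montanari, Subexponential convergence for information aggregation on regular trees, arXiv:1104.2939 (2011).
\bibitem{zhang} Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, and S. D. Howard, Learning in hierarchical social networks, arXiv:1206.0652 (2012).
\bibitem{np} S. Nitzan and J. Paroush, Optimal decision rules in uncertain dichotomous choice situations, \emph{Int. Econ. Rev.} \textbf{23}, 289--297 (1982).
\bibitem{sg} L. Shapley and B. Grofman, Optimizing group judgmental accuracy in the presence of interdependencies, \emph{Public Choice} \textbf{43}, 329--343 (1984).
\end{thebibliography}

\appendix

\section{Comparison with direct voting}\label{app:direct}

We prove Theorem~\ref{thm:direct} by the usual argument for the optimality of majority rule~\cite{np,sg}. Pair each profile of votes with the profile in which all votes are reversed. Every system is correct on exactly one member of each pair. For $\epsilon\in(1/2,1)$, direct voting is correct on the strictly more probable member. The hierarchy chooses the other member in at least one pair, because repeated use of $\frac{k+1}2\cdot\frac{l+1}2=\frac{kl+1}2-\frac{(k-1)(l-1)}4$ gives $A(\bk)<(N+1)/2$. Hence $p_{\rm d}(\epsilon)>p_{\bk}(\epsilon)$. The remaining claims follow from $p_{\bk}(1-\epsilon)=1-p_{\bk}(\epsilon)$ and $p_{\bk}(0)=0$. \qed

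\section{The balanced system has the smallest slope}\label{app:slope}

We prove Theorem~\ref{thm:main}(i). Let $b_k=g_k'(1/2)$. Every $g_k$ fixes $1/2$, so the chain rule gives $p_{\bk}'(1/2)=\prod_i b_{k_i}$. By~\eqref{eq:series} and induction on $a$, we have $b_k=\sum_{j<a}c_j=2ac_a$. With $h=1/(k+1)$, it follows that
\[
\frac{b_{k+2}}{b_k}=1+h,\qquad\text{while}\qquad\frac{k+2}{k}=\frac{1+h}{1-h}.
\]
Join the points $(\log k,\log b_k)$, $k=1,3,5,\dots$, by line segments. The segment from $k$ to $k+2$ has slope
\[
\left(1+\frac{-\log(1-h)}{\log(1+h)}\right)^{-1}.
\]
This slope increases strictly with $k$, since $-\log(1-h)/h$ increases with $h$ and $\log(1+h)/h$ decreases with $h$. The polygonal line is therefore convex with a corner at each interior vertex, and some supporting line touches it only at $k=m$. That is, for some $\theta$,
\[
b_k\ge b_m\,(k/m)^\theta\qquad\text{for all odd $k$, with equality only for $k=m$.}
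\]
Multiplying over the tiers and using $\prod_i k_i=m^n$ gives $\prod_i b_{k_i}\ge b_m^n$, with equality only for $\bk=\bm$. There are finitely many systems, all with $p_{\bk}(1/2)=1/2$, so $\bm$ is the unique least reliable one just above $\epsilon=1/2$. \qed

\medskip
\emph{Other electorates.} If $k<k'\le l'<l$ are odd and $kl=k'l'$, then the vertices at $k'$ and $l'$ lie strictly below the chord from $k$ to $l$. Adding the two inequalities gives $b_{k'}b_{l'}<b_kb_l$. This proves the claim about the closest factor pair.\footnote{Ref.~\cite{bk} also lets $k$ be real. The conclusion persists for the interpolation
\[
b_k=\frac{2\,\Gamma(k/2+1)}{\sqrt\pi\,\Gamma((k+1)/2)}=\frac2\pi\int_0^1\frac{dt}{\sqrt{1-t^{2/k}}}\qquad(k>0).
\]
With $v=-(2/k)\log t$, the logarithm of the integrand has derivative $v/(2(e^v-1))$ with respect to $\log k$, and this increases strictly with $k$. By H\"older's inequality, $\log b_k$ is strictly convex in $\log k$.}

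\section{Lowest reliability at fixed competence}\label{app:fixed}

We prove Theorem~\ref{thm:main}(ii) and (iii). Let $p\in(1/2,1)$, $P=g_k(p)$, and $R=4P(1-P)$. By~\eqref{eq:series}, $p\le P<1$. We claim that
\begin{equation}
r^a/a\le 2c_ar^a\le R\le r^a .
\label{eq:step}
\end{equation}
The first inequality is $b_k\ge1$. For the second, multiply $P\ge p$ by $1-P\ge\binom ka q^ap^{a-1}$. For the third, note that $(\sum_{j<a}c_jr^j)^2$ has nonnegative coefficients and agrees with $1/(1-r)$ in degrees below $a$. Squaring~\eqref{eq:series} therefore gives $1-R\ge(1-r)(1+r+\dots+r^{a-1})=1-r^a$.

Put $a_i=(k_i+1)/2$ and $\lambda_i=-\log(4p_i(1-p_i))$, which increases strictly with $p_i\in(1/2,1)$. By~\eqref{eq:step}, the numbers $d_i=\lambda_i-a_i\lambda_{i-1}$ satisfy $0\le d_i\le\log a_i$. Telescoping gives
\begin{equation}
\frac{\lambda_n}{A(\bk)}=\lambda_0+\sum_{i=1}^n\frac{d_i}{a_1\cdots a_i}\in\Bigl[\lambda_0,\ \lambda_0+\frac{2\log N}{k_1}\Bigr].
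\label{eq:telescope}
\end{equation}
Suppose that $p_{\bk}(\epsilon)\le p_{\bm}(\epsilon)$, as holds for any least reliable $\bk$. Apply the lower bound in~\eqref{eq:telescope} to $\bk$ and the upper bound to $\bm$. By~\eqref{eq:A},
\begin{equation}
\prod_{i=1}^n\Bigl(1+\frac1{k_i}\Bigr)\le\Bigl(1+\frac1m\Bigr)^n\Bigl(1+\frac{2\log N}{\lambda_0m}\Bigr).
\label{eq:compare}
\end{equation}

For (ii), the right side is at most $1+C(\log m)/m$ for some $C=C(\epsilon,n)$. This gives the lower bounds in~\eqref{eq:location}, and the upper bounds follow from $\prod_i k_i=m^n$. Equations~\eqref{eq:A} and~\eqref{eq:telescope} now give $\lambda_n\sim2^{-n}N\lambda_0$ for both $\bk$ and $\bm$. Since $-\log(1-p_n)=\lambda_n+O(1)$, this is~\eqref{eq:exponent}.

For (iii), strict convexity of $s\mapsto\log(1+e^{-s})$ gives $\prod_i(1+1/k_i)>(1+1/m)^n$ for each $\bk\ne\bm$. (This is also Theorem~3 of~\cite{bk}, that $\bm$ minimizes $A$.) As $\epsilon\to1$, we have $\lambda_0\to\infty$, so~\eqref{eq:compare} eventually fails for each of these finitely many systems. \qed

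\medskip
\emph{Other electorates.} If $N$ admits a system with all sizes $N^{1/n+o(1)}$, use it in place of $\bm$. The right side of~\eqref{eq:compare} becomes $1+N^{-1/n+o(1)}$. Hence every $k_i\ge N^{1/n-o(1)}$, and $\prod_i k_i=N$ forces $k_i=N^{1/n+o(1)}$.

\section{The logarithmic correction}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. The $c_j$ decrease, so~\eqref{eq:series} gives $2(1-P)=(p-q)\sum_{j\ge a}c_jr^j\le c_ar^a/(p-q)$. Together with $R\le4(1-P)$ and~\eqref{eq:step}, this yields
\begin{equation}
2c_ar^a\le R\le\frac{2c_ar^a}{2p-1}.
\label{eq:fine}
\end{equation}

For (i), we have $2p-1\ge0.8$ at both tiers, and $r=0.36$ at the bottom. Applying~\eqref{eq:fine} twice, the final value of $R$ is at least $2c_{14}(2c_{38})^{14}\,0.36^{532}$ for $(75,27)$ and at most $(2c_{23}/0.8)^{24}\,0.36^{529}$ for $(45,45)$. Since $2c_{14}>0.29$, $2c_{38}>0.18$, and $2c_{23}<0.24$, the ratio of these bounds exceeds
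\[
0.29\cdot0.18^{14}\cdot0.36^3/0.3^{24}>1.7 .
\]
A larger $R$ means a lower reliability, which proves (i).

For (ii), implied constants may depend on $\epsilon$ and $n$. Wallis's estimate $c_a\asymp a^{-1/2}$ and~\eqref{eq:fine} give $d_1=\frac12\log k_1+O(1)$. Each term with $i\ge2$ in~\eqref{eq:telescope} lies between $0$ and $1/a_1$. Hence, by~\eqref{eq:A},
\[
\frac{2^n\lambda_n}{N\lambda_0}=\Bigl(1+\frac{\log k_1+O(1)}{\lambda_0k_1}\Bigr)\prod_{i=2}^n\Bigl(1+\frac1{k_i}\Bigr).
\]
Along any sequence of systems with all $k_i=m^{1+o(1)}$, the right side equals $1+(1+o(1))\,T(\bk)$, where
\[
T(\bk)=\frac{\log m}{\lambda_0k_1}+\frac1{k_2}+\dots+\frac1{k_n}.
\]
By Theorem~\ref{thm:main}(ii), this applies to the least reliable systems.

The $n$ terms of $T$ have product $\tau^n$, where $\tau=m^{-1}(\log m/\lambda_0)^{1/n}$. Consider the system in which $k_2=\dots=k_n$ is the largest power of $3$ not exceeding $1/\tau$. For large $m$ this power divides $m$, so $k_1=N/k_2^{n-1}$ is an odd integer. All sizes of this system are $m^{1+o(1)}$, and each term of its $T$ is at most $3\tau$. A least reliable system therefore has $T=O(\tau)$. Its $n$ terms are each $O(\tau)$ and have product $\tau^n$, so each is $\asymp\tau$. Solving for the $k_i$ gives (ii). \qed

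\end{document}
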